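# A Short Proof of the Finite-Step Rate for Implicitly Regularized Image Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In image regression, early-stopped gradient descent on factored local differences can take the place of a total variation penalty. Anonymous (2026) proved that, under bounded variation and a correlated sub-Gaussian design, every iterate in an explicit window has prediction risk of order $n^{-1/2}$, up to logarithmic and geometric factors. We give a short, elementary proof of the full theorem. One induction on a time-weighted entropy shows at once that backtracking accepts every step, that the iterates stay bounded, and that their empirical error is small. A sampling argument then transfers the bound to population risk, using only scalar concentration and Euclidean nets. The proof also removes two of the four original step-size restrictions. For a fixed model with positive noise level, this reduces the certified number of iterations from order $n$ to order $\sqrt n$.

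## 1 Introduction

Coefficient images in scalar-on-image regression often have few large local differences, a structure traditionally exploited by variation penalties (Wang & Zhu, 2017). Anonymous (2026), called the *source paper* below, instead writes the differences as $u^{\odot2}-v^{\odot2}$ and stops gradient descent (GD) early. Its main result, Theorem 2, gives an explicit population risk bound for the discrete iterates without a restricted-eigenvalue assumption.

Earlier analyses fall into two groups. The first studies factored GD directly, either under isometry conditions on the design (Vaškevičius et al., 2019; Zhao et al., 2022) or as a solver for feasible linear systems (Wang et al., 2023). The second obtains risk bounds for mirror descent from potential functions (Vaškevičius et al., 2020; Wegel et al., 2025; Paik et al., 2025). Factored GD differs from entropic mirror descent at positive step sizes, so neither group covers the theorem, and the only proof we know is the original. That proof combines a uniform gradient envelope, a Hessian estimate in factor space, a Gronwall recursion, and a separate last-iterate comparison. It also invokes the matrix deviation inequality of Liaw et al. (2017), which rests on Talagrand's majorizing measure theorem. This raises a question: *does the whole theorem follow from one potential and elementary concentration?*

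We show that it does. Adding $4\eta t$ times the excess loss to the entropy gives a potential that is almost nonincreasing, because both discretization errors are absorbed by terms already present. The decrease of the loss absorbs the first. The gap in the convexity inequality absorbs the second, apart from a small noise term. The same potential dominates both errors that the theorem needs to control. For the design, a single event on low-dimensional subspaces gives the column norms, the rank condition, and the passage to population risk.

The ingredients have clear precedents.

- The one-step entropy identity, and the idea of proving acceptance and boundedness by a joint induction, come from the source paper. Malitsky & Posch (2025) also use entropy to bound $\ell_1$ mass.
- Time-weighted potentials are standard in optimization (Bansal & Gupta, 2019). Ji et al. (2021) and Paik et al. (2025) keep the terminal divergence to control the norm and the loss together.
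- Vaškevičius et al. (2020, Lemma 1) retain the convexity gap of the squared loss. Our descent calculation is an $\ell_1$ variant of Wang et al. (2023, Lemma 2.1).
- The sampling argument is Maurey's empirical method, used as in the transfer principle of Oliveira (2013, Lemma 5.1).

Our contribution is the combination that makes the discretization errors cancel, and the shorter proof and wider step-size range that result. We prove each of these ingredients in the form needed. Sections 2–3 fix the setting, Section 4 states the results, and Appendix A contains the complete proofs.

## 2 Problem Setup and Local Differences

We observe $y=Xb^\star+\varepsilon$. The rows $x_i^\top$ of $X\in\mathbb R^{n\times p}$ are vectorized images, and $b^\star$ is the coefficient image. Let $D\in\mathbb R^{m\times p}$ collect the grid differences of order $k+1$. We use only that $D\ne0$, and so omit the index $k$.

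Let the columns of $Q\in\mathbb R^{p\times r}$ be an orthonormal basis of $\ker D$. With $\dagger$ denoting the pseudoinverse, every $b\in\mathbb R^p$ satisfies
$$b=QQ^\top b+D^\dagger Db. \tag{1}$$
Put $w^\star=Db^\star$ and $P=I_m-DD^\dagger$. Then $P$ is an orthogonal projection with $Pw^\star=0$ and $D^\dagger P=0$.

Throughout, $e_j$ is a standard basis vector, $\odot$ marks coordinatewise operations, $\log_+x=\log\max\{x,1\}$, and $0\log0=0$. We write $\|z\|_M^2=z^\top Mz$ for $M\succeq0$, and $\|h\|_n^2=\|Xh\|_2^2/n$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Gradient Descent on Factored Differences

This section recalls the procedure of the source paper.

**Profiled loss.** Set $\Pi=I_n-(XQ)(XQ)^\dagger$ and $A=\Pi XD^\dagger/\sqrt n$. For $w\in\mathbb R^m$ and a weight $\gamma\ge0$, the reconstructed image and the loss are
$$b(w)=Q(XQ)^\dagger(y-XD^\dagger w)+D^\dagger w,\qquad
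\mathcal L(w)=\tfrac12\|Aw-\Pi y/\sqrt n\|_2^2+\tfrac\gamma2\|Pw\|_2^2 .$$
Since $\Pi XQ=0$, identity (1) gives $\Pi Xb^\star=\sqrt n\,Aw^\star$. Expanding the square,
$$\mathcal L(w)-\mathcal L(w^\star)=\tfrac12\|w-w^\star\|_H^2-\langle\xi,w-w^\star\rangle,
\qquad H=A^\top A+\gamma P,\quad \xi=A^\top\varepsilon/\sqrt n. \tag{2}$$
Likewise, $X\{b(w)-b^\star\}=\sqrt n\,A(w-w^\star)+(I_n-\Pi)\varepsilon$. These two summands are orthogonal, so
$$\|b(w)-b^\star\|_n^2\le\|w-w^\star\|_H^2+\|(I_n-\Pi)\varepsilon\|_2^2/n. \tag{3}$$

**Factor updates.** Start from $u_0=v_0=\alpha\mathbf 1$ with $\alpha>0$. With $w_t=u_t^{\odot2}-v_t^{\odot2}$ and $g_t=\nabla\mathcal L(w_t)$, iterate
$$u_{t+1}=u_t\odot(\mathbf 1-2\eta_tg_t),\qquad v_{t+1}=v_t\odot(\mathbf 1+2\eta_tg_t). \tag{4}$$
Backtracking accepts a trial step when
$$2\eta_t\|g_t\|_\infty<1,\qquad
\mathcal L(w_{t+1})\le\mathcal L(w_t)-0.0004\,\eta_t\sum_j(u_{t,j}^2+v_{t,j}^2)g_{t,j}^2. \tag{5}$$
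A rejected step is halved, and an accepted step is enlarged for the next trial, up to a cap. A run has *prescribed step* $\eta$ if its first trial and its cap both equal $\eta$. Such a run has $\eta_t=\eta$ until a rejection occurs.

**Stacked coordinates.** Let $w^\star_+$ and $w^\star_-$ be the positive and negative parts of $w^\star$. In $\mathbb R^{2m}$, define
$$\theta_t=(u_t^{\odot2},v_t^{\odot2}),\qquad \theta^\star=(w_+^\star,w_-^\star),\qquad s_t=2\eta_t(g_t,-g_t).$$
Then (4) gives $\theta_{t+1}=\theta_t\odot(\mathbf 1-s_t)^{\odot2}$. When $\|s_t\|_\infty<1$, the two discretization errors of this update are
$$S_t=\sum_j\theta_{t,j}s_{t,j}^2,\qquad S_t^\star=2\sum_j\theta_j^\star\{-\log(1-s_{t,j})-s_{t,j}\}.$$

## 4 Theoretical Guarantees

We keep the assumptions and theorem numbers of the source paper. Theorem 2 is the main result. Theorem 1 is a by-product and is not used to prove it.

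**Assumption 1 (Conditional noise).** There is a constant $\sigma\ge0$ such that $\mathbb E[e^{a^\top\varepsilon}\mid X]\le e^{\sigma^2\|a\|_2^2/2}$ for all $a\in\mathbb R^n$.

**Assumption 2 (Random design).** The $x_i$ are i.i.d. and centered, with covariance $\Sigma\succ0$. There is $\omega\ge1$ such that $\mathbb Ee^{x_i^\top h}\le e^{\omega^2\|h\|_\Sigma^2/2}$ for all $h\in\mathbb R^p$.

The prediction risk is $\mathcal R(b)=\|b-b^\star\|_\Sigma^2$, and the prediction scale is $\ell=\max_j\|D^\dagger e_j\|_\Sigma>0$. Since $\|b-b^\star\|_2^2\le\mathcal R(b)/\lambda_{\min}(\Sigma)$, each risk bound below also bounds the coefficient error.

### 4.1 Prediction along any accepted path

Let $h_T=b(w_T)-b^\star$. In our notation, the remainder in equation (26) of the source paper is
$$\mathcal E_T=\frac{K_\alpha+\sum_{t<T}(S_t+S_t^\star)}{4\sum_{t<T}\eta_t},\qquad
K_\alpha=2m\alpha^2+\sum_j|w_j^\star|\Big(\log\frac{|w_j^\star|}{\alpha^2}-1\Big).$$

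**Theorem 1 (Path-dependent bound).** *Let Assumptions 1–2 hold, with $0<\delta<1$ and $n\ge C\omega^4\{r+\log(8m/\delta)\}$. With probability at least $1-\delta$, every iterate $T\ge1$ of (4) reached by steps satisfying (5) obeys*
$$\mathcal R(b(w_T))\le C\left[\mathcal E_T+\sigma\ell\|Dh_T\|_1\sqrt{\frac{\log(8m/\delta)}n}
+\frac{\omega^4\ell^2\|Dh_T\|_1^2\log(2m)}n+\frac{\sigma^2\{r+\log(8/\delta)\}}n\right].$$

### 4.2 The explicit rate

Suppose that $\|w^\star\|_1\le V$, and define
$$W=V\{2+\log_+(V/\alpha^2)\}+2m\alpha^2,\qquad \beta=4m\ell^2,$$
$$\nu=2\sqrt2\,\sigma\ell\sqrt{\frac{\log(20m/\delta)}n},\qquad \rho=\nu+\frac{\omega^4\ell^2W\log(2m)}n .$$
We consider the steps and iteration windows
$$0<\eta\le\min\Big\{\frac1{48\beta W},\frac1{64\rho}\Big\},\qquad
T_-=\Big\lceil\frac1{32\rho\eta}\Big\rceil,\qquad T_+=\Big\lfloor\frac1{16\rho\eta}\Big\rfloor. \tag{6}$$
The window is nonempty because $1/(32\rho\eta)\ge2$.

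**Theorem 2 (Explicit rate).** *Let Assumptions 1–2 hold, with $\|Db^\star\|_1\le V$, $0<\delta<1$, and $n\ge C\omega^4\{r+\log(20m/\delta)\}$. Run GD in exact arithmetic with $\gamma=\|A\|_{\rm op}^2$, any prescribed step satisfying (6), and a budget of at least $T_+$ iterations. With probability at least $1-\delta/2$, the matrix $XQ$ has rank $r$, no step is reduced through iteration $T_+$, and for all $T_-\le T\le T_+$,*
$$\mathcal R(b(w_T))\le C\left[\sigma\ell W\sqrt{\frac{\log(20m/\delta)}n}
+\frac{\omega^4\ell^2W^2\log(2m)}n+\frac{\sigma^2\{r+\log(20/\delta)\}}n\right]. \tag{7}$$
*On the same event, if $A=0$, the background-only fit $b(0)$ satisfies (7).*

The source paper has the same $W,\beta,\rho$ and the same formulas for $T_\pm$. It uses the particular step
$$\eta=\min\Big\{\frac1{4G},\ \frac\rho{2G^2},\ \frac{1-10^{-4}}{48\beta W+G},\ \frac1{64\rho}\Big\},$$
where $G^2=2\beta\,[4\ell^2V^2+8\sigma^2\{\log5+\log(20/\delta)/n\}]$. This step satisfies (6), so Theorem 2 contains the original statement.

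**The effect of the step size.** The original restriction $\eta\le\rho/(2G^2)$ forces $T_+\ge\lfloor G^2/(8\rho^2)\rfloor$. The largest step in (6) gives $T_+\le\max\{3\beta W/\rho,4\}$. If $\sigma>0$ and everything except $n$ is fixed, these budgets are of order $n$ and $\sqrt n$, respectively.

### 4.3 The two ingredients

Theorem 2 follows by combining a deterministic statement about GD with a probabilistic statement that does not involve GD.

**Proposition 3 (Basic inequality for factored GD).** *Let $\mathcal L$ have the quadratic form in (2), for any $H\succeq0$, $\xi$, and $w^\star$. Let $\beta,\rho>0$ be any numbers with $\max_jH_{jj}\le\beta$ and $\|\xi\|_\infty\le\rho$, and let $\|w^\star\|_1\le V$. If $\eta$ satisfies (6), then for every $0\le t\le T_+$ the constant step $\eta_t=\eta$ passes (5), and*
$$\tfrac14\|w_t-w^\star\|_1+2\eta t\,\|w_t-w^\star\|_H^2\le W. \tag{8}$$

Inequality (8) has the form of the basic inequality for the lasso, with $1/(\eta t)$ acting as the penalty level.

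**Lemma 4 (Design and noise).** *Let Assumptions 1–2 hold, with $0<\delta<1$ and $n\ge C\omega^4\{r+\log(20m/\delta)\}$. Put $\tau=C\omega^4\ell^2\log(2m)/n$. With probability at least $1-3\delta/10$,*
$$\|h\|_\Sigma^2\le2\|h\|_n^2+\tau\|z\|_1^2\qquad\text{for all }a\in\mathbb R^r,\ z\in\mathbb R^m,\ h=Qa+D^\dagger z, \tag{9}$$
$$\max_j\|Ae_j\|_2\le2\ell,\qquad \|\xi\|_\infty\le\nu,\qquad
\|(I_n-\Pi)\varepsilon\|_2^2\le4\sigma^2\{r\log9+\log(20/\delta)\}. \tag{10}$$

## 5 Discussion

The finite-step rate needs only one deterministic inequality and one concentration lemma. Neither uses the grid, so the result holds for any nonzero operator $D$. As in the source paper, the prescribed step and window depend on population quantities such as $V$, $\sigma$, and $\ell$. We do not obtain an explicit rate for the data-driven step cap used in its experiments.

## A Proofs of the Main Results

### A.1 Proof of Proposition 3: one potential

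Write
$$F_t=\mathcal L(w_t)-\mathcal L(w^\star),\qquad q_t=\|w_t-w^\star\|_H^2,\qquad
N_t=\|\theta_t\|_1+\|\theta^\star\|_1\ge\|w_t-w^\star\|_1 .$$
Define the entropy and the potential by
$$\Phi_t=\sum_j\Big\{\theta_{t,j}+\theta_j^\star\log\frac{2\theta_j^\star}{\theta_{t,j}}\Big\},\qquad
\Psi_t=\Phi_t+4\eta tF_t .$$
By (2), $g_t=H(w_t-w^\star)-\xi$, and hence $\langle g_t,w_t-w^\star\rangle=F_t+q_t/2$. For any step with $\|s_t\|_\infty<1$, substituting $\theta_{t+1,j}=\theta_{t,j}(1-s_{t,j})^2$ therefore gives
$$\Phi_{t+1}-\Phi_t=-2\langle s_t,\theta_t-\theta^\star\rangle+S_t+S_t^\star
=-4\eta_tF_t-2\eta_tq_t+S_t+S_t^\star. \tag{11}$$

**Step 1: the potential dominates both errors.** The inequality $\log x\ge1-1/x$ gives $\Phi_t\ge N_t/2$, and (2) gives $F_t\ge q_t/2-\rho N_t$. For $t\le T_+$ we have $4\eta t\rho\le1/4$, so
$$\Psi_t\ge\tfrac14N_t+2\eta t\,q_t. \tag{12}$$
We prove by induction on $t\le T_+$ that $\theta_t$ has positive entries and
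$$\Psi_t\le W-V+t\eta\rho V. \tag{13}$$
The right side is at most $W$, so (12) and (13) imply both (8) and $N_t\le4W$. The base case is
$$\Psi_0\le2m\alpha^2+V\{\log2+\log_+(V/\alpha^2)\}\le W-V.$$
Assume now that the claim holds at time $t$.

**Step 2: the step is accepted.** Since $\|e_j\|_H\le\sqrt\beta$, the triangle and Cauchy–Schwarz inequalities give $\|z\|_H\le\sqrt\beta\|z\|_1$ and $\|Hz\|_\infty\le\sqrt\beta\|z\|_H$ for all $z$. By $N_t\le4W$ and (6),
$$\|s_t\|_\infty\le2\eta(\sqrt{\beta q_t}+\rho)\le2\eta(4\beta W+\rho)\le\tfrac12. \tag{14}$$
Thus the first test in (5) holds, and $\theta_{t+1}$ is positive.

Put $\Delta=w_{t+1}-w_t$. We have $\theta_{t+1,j}-\theta_{t,j}=-\theta_{t,j}s_{t,j}(2-s_{t,j})$ with $3/2\le2-s_{t,j}\le3$. Hence
$$2\eta\langle g_t,\Delta\rangle=\langle s_t,\theta_{t+1}-\theta_t\rangle\le-\tfrac32S_t,\qquad
\|\Delta\|_1^2\le9\Big(\sum_j\theta_{t,j}|s_{t,j}|\Big)^2\le9N_tS_t\le36WS_t .$$
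Because the loss is quadratic and $\eta\beta W\le1/48$,
$$4\eta(F_{t+1}-F_t)=4\eta\langle g_t,\Delta\rangle+2\eta\|\Delta\|_H^2\le(-3+72\eta\beta W)S_t\le-S_t. \tag{15}$$
As $S_t=4\eta^2\sum_j(u_{t,j}^2+v_{t,j}^2)g_{t,j}^2$, this is the second test in (5) with $1$ in place of $0.0004$.

**Step 3: the discretization errors are absorbed.** For $|x|\le1/2$, we have $-\log(1-x)-x\le x^2$. The first inequality in (14), together with $V\le W$ and (6), gives
$$S_t^\star\le2V\|s_t\|_\infty^2\le16\eta^2V(\beta q_t+\rho^2)\le2\eta q_t+\eta\rho V .$$
By (11),
$$\Psi_{t+1}-\Psi_t=\underbrace{S_t+4\eta(t+1)(F_{t+1}-F_t)}_{\le\,0\text{ by (15)}}
+\underbrace{S_t^\star-2\eta q_t}_{\le\,\eta\rho V}\le\eta\rho V .$$
This proves (13) at time $t+1$ and closes the induction. ∎

### A.2 Proof of Lemma 4: subspaces and sampling

We use two textbook facts (Vershynin, 2018, Sections 2.7–2.8, 4.2, and 4.4).

- *Bernstein's inequality.* Let $Z_1,\dots,Z_n$ be independent, with $\mathbb EZ_i^2=1$ and $\mathbb Ee^{\lambda Z_i}\le e^{\omega^2\lambda^2/2}$ for all $\lambda\in\mathbb R$, where $\omega\ge1$. Then $\mathbb P(|n^{-1}\sum_iZ_i^2-1|>1/4)\le2e^{-cn/\omega^4}$.
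- *Euclidean nets.* The unit sphere of a $d$-dimensional Euclidean space has a $1/4$-net $\mathcal N$ with at most $9^d$ points. Every vector $x$ satisfies $\|x\|\le\frac43\max_{f\in\mathcal N}|\langle x,f\rangle|$, and every symmetric operator $M$ satisfies $\|M\|_{\rm op}\le2\max_{f\in\mathcal N}|\langle Mf,f\rangle|$.

**Step 1: one design event.** Put $\kappa=cn/\omega^4$ and $J=\lceil\kappa/(2\log(9m))\rceil\ge1$. Call a subspace *small* if it is spanned by the columns of $Q$ and $J$ columns of $D^\dagger$, with repetitions allowed. There are at most $m^J$ small subspaces, each of dimension at most $r+J$.

Choose a $1/4$-net of the $\|\cdot\|_\Sigma$-unit sphere in each, and apply Bernstein's inequality to $Z_i=x_i^\top f$ at every net point $f$. By a union bound and the net inequality for symmetric operators,
$$\tfrac12\|h\|_\Sigma^2\le\|h\|_n^2\le\tfrac32\|h\|_\Sigma^2\qquad\text{for every $h$ in a small subspace}, \tag{16}$$
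except with probability at most
$$2\cdot9^r(9m)^Je^{-\kappa}\le18m\,9^re^{-\kappa/2}\le\delta/10 .$$
The last inequality follows from the sample-size condition. On the event (16), $\|Ae_j\|_2^2\le\|D^\dagger e_j\|_n^2\le\frac32\ell^2$, which gives the first bound in (10).

**Step 2: from small subspaces to all vectors.** Fix $X$ satisfying (16), and let $h=Qa+D^\dagger z$. If $z=0$, then (9) is part of (16). Otherwise, draw independent vectors $Y_1,\dots,Y_J$, each equal to $\|z\|_1\operatorname{sign}(z_j)D^\dagger e_j$ with probability $|z_j|/\|z\|_1$.

The vector $\hat h=Qa+J^{-1}\sum_iY_i$ has mean $h$ and always lies in a small subspace. Jensen's inequality, (16), and independence give
$$\|h\|_\Sigma^2\le\mathbb E\|\hat h\|_\Sigma^2\le2\,\mathbb E\|\hat h\|_n^2
\le2\|h\|_n^2+\frac2J\mathbb E\|Y_1\|_n^2\le2\|h\|_n^2+\frac{3\ell^2}J\|z\|_1^2 .$$
Since $1/J\le2\log(9m)/\kappa\le C\omega^4\log(2m)/n$, this proves (9).

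**Step 3: the noise.** Condition on $X$. For fixed $f\in\mathbb R^n$ and $x>0$, Assumption 1 and the Chernoff bound show that $|f^\top\varepsilon|\le\sigma\|f\|_2\sqrt{2x}$ except with probability $2e^{-x}$.

Apply this to the $m$ vectors $Ae_j/\sqrt n$ with $x=\log(20m/\delta)$. Apply it also to a $1/4$-net of the unit sphere of $\operatorname{range}(I_n-\Pi)$, which has dimension at most $r$, with $x=r\log9+\log(20/\delta)$. Each union bound costs at most $\delta/10$. Together with $\|Ae_j\|_2\le2\ell$ and $2(4/3)^2\le4$, these give the remaining bounds in (10). ∎

### A.3 Proof of Theorem 2

Work on the event of Lemma 4. Taking $z=0$ in (9) shows that $XQ$ is injective, so it has rank $r$. Since $AP=0$ and $\gamma=\|A\|_{\rm op}^2$,
$$H_{jj}=\|A(I_m-P)e_j\|_2^2+\gamma\|Pe_j\|_2^2\le\|A\|_{\rm op}^2\le\|A\|_F^2\le\beta .$$
Also $\|\xi\|_\infty\le\nu\le\rho$, so Proposition 3 applies. No step is reduced, and for $T_-\le T\le T_+$,
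$$\|w_T-w^\star\|_1\le4W,\qquad \|w_T-w^\star\|_H^2\le\frac W{2\eta T}\le16\rho W .$$
By (1), $h_T=Qa+D^\dagger(w_T-w^\star)$ for some $a$. Therefore (9), (3), and (10) yield
$$\mathcal R(b(w_T))\le32\rho W+16\tau W^2+\frac{8\sigma^2\{r\log9+\log(20/\delta)\}}n .$$
Substituting $\rho$ and $\tau$ gives (7). If $A=0$, then $H=0$ and $\xi=0$, so every $w_T$ is zero and the bound just proved applies to $b(0)$. ∎

### A.4 Proof of Theorem 1

Replacing $20$ by $8$ inside the logarithms changes only absolute constants, so we may again work on the event of Lemma 4. Identity (11) holds for all steps satisfying (5), and $F_t$ is nonincreasing along such steps.

The inequality $\log x\ge1-1/x$ gives $\Phi_T\ge(1+\log2)\|\theta^\star\|_1=\Phi_0-K_\alpha$. Summing (11) over $t<T$ and using $F_T\le F_t$ therefore gives $F_T\le\mathcal E_T$. Since $P\xi=0$ and $Dh_T=(I_m-P)(w_T-w^\star)$, equation (2) implies
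$$\|w_T-w^\star\|_H^2=2F_T+2\langle\xi,Dh_T\rangle\le2\mathcal E_T+2\nu\|Dh_T\|_1 .$$
By (1), we may apply (9) to $h_T$ with $z=Dh_T$. Combining it with (3), (10), and the last display proves the theorem. ∎
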